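# EPSILON-OPTIMAL REBELLIOUS LEARNING MECHANISMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Linear Reward-Reward scheme moves the probability of the chosen action towards unity by a fraction θ after a reward, and by a fraction ρθ after a penalty. Christensen and Oommen proved that it is ε-optimal for two actions when ρ < 1. We determine how large ρ can be when there are R actions. The update of the chosen action is kept. The only freedom is how its increase is taken from the other actions, none of which may gain. The environment is stationary with a unique best action, the initial probabilities are equal, and ρ ≥ 1 is fixed while θ tends to zero.

For R ≥ 3, ε-optimality is possible if and only if ρ ≤ R−1. Thus a machine can learn even though a penalty reinforces its choice **more** than a reward does. For 1 < ρ < R−1 we construct such a machine, with a discontinuous updating rule, which stores nothing but its action probabilities. Its probability of converging to a wrong action is of order 1/log(1/θ). No rule of this kind has a smaller order of error, even if it remembers its whole history and is told the environment. At the endpoints ρ = 1 and ρ = R−1 our construction uses additional memory.

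## I. INTRODUCTION

A learning automaton chooses actions at random and revises their probabilities according to the responses of an environment. The classical theory rests on absolute expediency, the requirement that the expected penalty decrease at every step. Lakshmivarahan and Thathachar [6] gave conditions for this property. Aso and Kimura [1] treated schemes in which the change of a probability depends both on the action chosen and on the action being updated. Börgers, Morales and Sarin [3] showed that in an absolutely expedient rule a better response must leave the chosen action with a larger probability.

Christensen and Oommen [4] studied a scheme, due to Viswanathan [10], that comes close to this boundary. It is stubborn, in that the chosen action gains probability after either response. If ρ is the ratio of the gain after a penalty to the gain after a reward, their theorem gives ε-optimality for two actions whenever ρ stays bounded below unity. They conjectured analogous results for more actions. For ρ < 1, ε-optimality with any number of actions follows from arguments that go back to Norman [8] and were put in general form by Oyarzun and Ruf [9]. These arguments need the probability of the best action to increase in expectation.

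This paper concerns ρ ≥ 1, where we know of no earlier ε-optimality result. We call a mechanism with ρ > 1 **rebellious**. With two actions it learns the worse one. With three or more, the gain of the chosen action can be taken from the others in many ways. We show that this freedom moves the limit from 1 to exactly R−1, and that it buys only logarithmic accuracy. Table I summarizes the results.

| Ratio | Attainable probability of error as θ → 0 | Source |
|---|---|---|
| ρ < 1 | exponentially small in 1/θ | known; see Remark (i) |
| ρ = 1 | tends to 0 (using memory) | Corollary VI.1 |
| 1 < ρ < R−1 | exact order 1/log(1/θ), attained without memory | Theorems II and VI |
| ρ = R−1 | tends to 0 (using memory), no faster than 1/log(1/θ) | Theorem II, Corollary VI.1 |
| ρ > R−1 | tends to 1 in some environments, for every rule | Theorem I |

**Table I :** R ≥ 3 actions, equal initial probabilities and a unique best action.

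The construction lets two stronger actions cancel each other, so that the least reinforced one survives. This idea is familiar from three-cornered duels [5]. The effect of choosing whom to replace has also been studied for the Moran process [11]. Our steering rule follows the principle of Blackwell's approachability strategy [2], and its potential is an envelope in the sense of Moreau [7]. All the facts that we need about them are proved below.

### I.1 Fundamentals

The actions are 1, ..., R. At time n the mechanism draws an action from $\mathbf P(n)=(p_1,\dots,p_R)$, starting from $\mathbf P(0)=\mathbf u=(1/R,\dots,1/R)$. Action i is penalized with probability $c_i\in[0,1]$, independently of the past. The smallest $c_i$ is attained at a single action, denoted by $*$.

Put S = θ after a reward and S = ρθ after a penalty. An **extension** of the Linear Reward-Reward scheme is any mechanism which, on choosing i, moves to a probability vector satisfying

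$$p_i(n+1)=p_i+S(1-p_i),\qquad 0\le p_j(n+1)\le p_j\quad(j\ne i).\tag{1}$$

For R = 2 this is the updating rule of [4], with θ = 1−a and ρθ = 1−a−b. The hypothesis b > δ(1−a) of that paper reads ρ < 1−δ. Except in Remark (i), we assume ρ ≥ 1 and ρθ ≤ 1/4.

We call $S(1-p_i)$ the **claim** of action i, and say that the other actions **pay** it. The payments may depend on the history and on extra randomness. In the lower bounds they may also depend on the $c_i$. An extension is **memoryless** if the payments are determined by $\mathbf P(n)$, the chosen action and its claim. We write

$$m_i=1+(\rho-1)c_i,\qquad q_i=p_i(1-p_i),\qquad g_i=m_iq_i.\tag{2}$$

The expected amount claimed by i in one step is $\theta g_i$. For ρ > 1 the best action has the smallest $m_i$. Since $q_i-q_j=(p_i-p_j)(1-p_i-p_j)$, the inequality $p_i\ge p_j$ implies $q_i\ge q_j$.

### I.2 Learning Criteria

**Lemma 1**

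In any extension, the conditional probability that an action other than i is ever chosen from the present time on is at most $(1-p_i)/\theta$. If $p_i\ge1/2$, the probability that only i is chosen is at least $\exp(-2(1-p_i)/\theta)$. Almost surely, some action is eventually chosen forever.

**Proof :**

After s consecutive choices of i, the other actions have total probability at most $(1-\theta)^s(1-p_i)$. Summing over s gives the first bound. Multiplying, and using $1-x\ge e^{-2x}$ on [0, 1/2], gives the second. At any time, the most probable action is chosen forever with conditional probability at least $\prod_{s\ge0}(1-(1-\theta)^s(1-1/R))>0$. Lévy's zero-one law gives the last assertion. •••

We say that the mechanism is **absorbed** at that action. Let err(θ) be the probability of absorption at an action other than $*$. The limiting expected penalty exceeds $c_*$ by an amount between $\mathrm{err}(\theta)\min_{i\ne*}(c_i-c_*)$ and err(θ). Accordingly, an extension which is not told the environment is **ε-optimal** if err(θ) → 0 in every environment.

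### I.3 Note on Drift Estimates

We put L = log(1/θ), and all estimates are for sufficiently small θ. The letters C and κ denote positive constants which may change from line to line. They never depend on θ, but they may depend on the environment unless we say otherwise. The **drift** $E\Delta Y$ of a process is the conditional mean of its next increment. An event holds **with high probability** (w.h.p.) if it fails with probability at most $e^{-\kappa/\theta}$.

As in [8], we use exponential supermartingales. They are obtained from $e^x\le1+x+x^2$ for $x\le1$.

**Lemma 2**

Suppose that $|\Delta Y|\le C\theta$ and $E\Delta Y\le-\kappa\theta$ before a stopping time τ. Then for each fixed η > 0, w.h.p.,

$$Y_n\le Y_0+\eta-\kappa\theta n/2\qquad\text{for all } n\le\tau .$$

**Proof :**

For a small fixed λ > 0, the process $\exp(\lambda(Y_n+\kappa\theta n/2)/\theta)$, stopped at τ, is a supermartingale. Apply the maximal inequality. •••

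If $Y\ge y$ up to time τ, then on this event $\tau\le2(Y_0-y+\eta)/(\kappa\theta)$. A step moves $\mathbf P$ by at most $\sqrt2\rho\theta$ in the Euclidean norm, so the lemma also bounds the distance travelled.

## II. LIMITS ON EVERY EXTENSION

We first show that no payment rule can restrain an action which is reinforced more than R−1 times as strongly as each of the others.

**Theorem I**

Suppose that $m_k>(R-1)\bar m$, where $\bar m=\max_{j\ne k}m_j$. Then every extension is absorbed at the worst action k w.h.p. Consequently, no extension is ε-optimal if ρ > R−1.

**Proof :**

Let $x=p_k$. At most, action k pays all the claims of the others. By the Cauchy–Schwarz inequality, $\sum_{j\ne k}q_j\le(1-x)(R-2+x)/(R-1)$. Hence

$$E\Delta x\ge\theta(1-x)\varphi(x),\qquad \varphi(x)=m_kx-\bar m\,\frac{R-2+x}{R-1}.$$

Also $E(\Delta x)^2\le2\rho^2\theta^2(1-x)$. The function φ is increasing, and $\varphi(1/R)=(m_k-(R-1)\bar m)/R>0$.

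Choose $x_1\in(0,1/R)$ with $\varphi(x_1)>0$, and put $\lambda=\varphi(x_1)/(2\rho^2)$. Then $e^{-\lambda x/\theta}$ is a supermartingale until x falls below $x_1$. The probability that it ever does so is at most $e^{-\lambda(1/R-x_1)/\theta}$. Otherwise Lemma 1 forces absorption at k.

If ρ > R−1, the hypothesis holds when $c_k=1$, $c_*=0$ and the remaining penalty probabilities are small and positive. •••

The second limit arises just before convergence. On its way to zero, the total probability of the inferior actions must pass through the order θ/L. One of them may be chosen there, and the others are then too rare to stop it.

**Theorem II**

Let ρ > 1. For every environment there is a κ > 0 such that, for all small θ, every extension satisfies err(θ) ≥ κ/log(1/θ).

**Proof :**

*Step 1: two actions.* Fix $k\ne*$ and let $G=m_k-m_*>0$. Let ξ be the probability of k in the two-action scheme on $\{k,*\}$. Then

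$$E\Delta\xi=\theta G\xi(1-\xi),\qquad E(\Delta\xi)^2\le\rho^2\theta^2\xi(1-\xi).$$

With $\lambda=G/\rho^2$, the process $e^{-\lambda\xi/\theta}$ is a supermartingale. From ξ ≥ θ, the chain therefore reaches [0, θ/2] with probability at most $e^{-\lambda/2}$.

Put $K=2\rho^2/G$ and consider $\log(\xi+K\theta)-\log(1-\xi+\theta)$. For the first term use $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, and for the second use convexity. The drift is at least

$$\theta G\xi(1-\xi)\left[\frac1{2(\xi+K\theta)}+\frac1{1-\xi+\theta}\right],$$

which is at least κθ on (θ/2, 1−θ). The function has a range of length O(L). Thus the expected time to leave this interval is O(L/θ).

By Markov's inequality there are constants $\pi_0\in(0,1)$ and $C_0\ge1$, valid for all k, with the following property. From any ξ ≥ θ, the chain reaches [1−θ, 1] within $T=\lceil C_0L/\theta\rceil$ steps with probability at least $\pi_0$.

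*Step 2: a late choice of an inferior action.* Let $\mu=\pi_0/(8C_0)$ and $h=\mu\theta/L$. Let τ be the first time at which $1-p_*\le h$. It is finite with probability at least 1−err(θ).

By (1), $p_*$ increases only when $*$ is chosen, and so $1-p_*(\tau)\ge h/2$. After s further consecutive choices of $*$ we have $1-p_*\ge(1-\rho\theta)^sh/2$. Some inferior action is therefore chosen from time τ on with conditional probability at least

$$1-e^{-h/(2\rho\theta)}\ge\mu/(4\rho L).$$

Let k be the first such action, and let y be the total probability of the actions outside $\{k,*\}$. Immediately after k is chosen, $p_k\ge\theta$ and $y\le h$.

*Step 3: coupling.* At that moment start the two-action chain at $\xi=p_k$. At each step draw a uniform number $\upsilon$ in [0, 1]. The mechanism chooses k if $\upsilon<p_k$, chooses $*$ if $\upsilon\ge p_k+y$, and chooses among the remaining actions otherwise. The chain chooses k if $\upsilon<\xi$. Equal choices receive equal responses.

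As long as the choices agree,

$$y\le h,\qquad \xi-h\le p_k,\qquad p_k+y\le\xi+h.\tag{3}$$

Indeed, y cannot increase. Denote updated values by primes. If $*$ is chosen, then $p_k+y$ and ξ are both multiplied by 1−S, and $p_k'\ge(1-S)p_k-Sy\ge\xi'-h$. If k is chosen, then $p_k'-\xi'=(1-S)(p_k-\xi)$, and $p_k'+y'-\xi'\le(1-S)(p_k+y-\xi)+Sy\le h$.

By (3), the first disagreement requires $|\upsilon-\xi|\le h$. It occurs within T steps with probability at most $2hT\le\pi_0/2$. So $p_k$ reaches 1−2θ with probability at least $\pi_0/2$. From there, Lemma 1 gives absorption at k with probability at least $e^{-4}$. Altogether,

$$\mathrm{err}(\theta)\ge(1-\mathrm{err}(\theta))\,\frac{\mu\pi_0e^{-4}}{8\rho L},$$

which proves the theorem. •••

## III. A REBELLIOUS LEARNING MECHANISM

We now let R ≥ 3 and 1 < ρ < R−1, and build a memoryless mechanism that meets the bound of Theorem II.

The mechanism first allows the best action to become the **least** probable one. The direction in which $\mathbf P$ then moves identifies two inferior actions that are reinforced at similar rates. Next, $\mathbf P$ is steered along a fixed path to a region where the best action dominates. There all the remaining actions are eliminated, and the two inferior ones are made to pay each other's claims.

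### III.1 Description of the Mechanism

Everything in this subsection depends only on R and ρ. Define δ > 0 by

$$\frac{\rho-1}{R-2}=1-2\delta.\tag{4}$$

**(i) Triples.** A triple t consists of a **favourite** i and an unordered pair of **rivals** j, k, all distinct. The other actions are **bystanders**. Let $\mathcal M_t$ be the compact set of vectors $m\in[1,\rho]^R$ with $m_i=\min_lm_l$ and $|m_j-m_k|\le1-\delta$. The triple is **good** if the vector m of the environment lies in $\mathcal M_t$. Its favourite is then $*$.

Relative to t, let z be the total probability of the bystanders, and put

$$X=p_j+p_k,\qquad N=\min(p_j,p_k),\qquad D=\log(p_k/p_j).$$

**(ii) End zones.** Define β by $e^\beta=1+\delta/(4\rho)$. Let $\psi(D)=\sqrt{1+D^2}-1$, and define A by $A\psi'(\beta)\delta/2=\rho+1$. Put

$$U=\log X+A\psi(D),\qquad U_0=\log\frac{\delta}{8\rho R}.\tag{5}$$

Define h by $\log 2h=U_0-1$. Since U is Lipschitz on $\{N\ge h/8\}$, there is a $C_1$ such that $|\Delta U|\le C_1\theta$ whenever $N\ge h/4$ and θ is small. Let $B=\max\{4(C_1+1),48\rho\}/h$, and put

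$$W=U+Bz,\qquad Z_t=\{\mathbf P: N>0,\ W<U_0,\ z<N/(4\rho)\}.\tag{6}$$

In $Z_t$ we have $p_i>3/4$, and the rivals are the next two most probable actions. Hence the zones are disjoint. If $N\ge h/4$, then $U>U_0-3$, so that $W<U_0$ implies $z<3/B\le N/(4\rho)$. For such states, membership of $Z_t$ is simply the condition $W<U_0$.

Let $\mathbf f_t$ be the point with $p_i=1-2h$ and $p_j=p_k=h$. It lies in the relatively open set $Z_t$. Fix a point $\mathbf f_t'\in Z_t$ on the open segment from $\mathbf u$ to $\mathbf f_t$.

**(iii) The balance condition.** Steering will be possible wherever

$$g_l<\sum_{l'\ne l}g_{l'}\qquad\text{for every action } l.\tag{7}$$

As ρ < R−1, this holds near $\mathbf u$ for all $m\in[1,\rho]^R$. It also holds on the segment $[\mathbf u,\mathbf f_t']$ for all $m\in\mathcal M_t$. On that segment $q_i\ge q_j=q_k\ge q_l$ for every bystander l, and the bystanders have equal probabilities. There are three cases.

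- For a bystander, $g_l\le\rho q_l<(R-1)q_l\le\sum_{l'\ne l}g_{l'}$.
- For a rival, $g_k\le(m_j+1-\delta)q_j<g_j+g_i$.
- For the favourite, $m_i$ is minimal and $q_i=\sum_{l\ne i}p_lp_i<\sum_{l\ne i}q_l$.

**(iv) Paths.** The **depth** of a state is $\zeta=1/R-\min_lp_l$. Fix ω > 0 so small that on $\{\zeta\le4\omega\}$ all probabilities lie in [1/(2R), 1/2] and (7) holds for all $m\in[1,\rho]^R$. The proof of Theorem V imposes further upper bounds on ω, which also depend only on R and ρ.

For each i, choose a finite $\omega^2/100$-dense set of **starting points** in

$$F_i=\{\mathbf P:\ p_i=1/R-\omega,\quad p_l\ge1/R\ \text{ for } l\ne i\}.$$

Give each starting point a triple t. The favourite is i, and the rivals are two other actions whose coordinates at that point are closest together.

From each starting point draw a polygonal path in three legs. The first runs directly away from $\mathbf u$ to depth 2ω. The second stays in the shell $\{2\omega\le\zeta\le3\omega\}$ and ends at the point of depth 3ω on $[\mathbf u,\mathbf f_t']$. The third follows that segment to $\mathbf f_t'$.

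We require paths with different triples to be disjoint. Their first legs lie on different rays from $\mathbf u$, as do their third legs. If R ≥ 4, the shell is connected and has dimension at least three, so the second legs can be put in general position. If R = 3, there is one triple for each favourite, and the shell is an annulus. The set $F_i$ lies opposite $\mathbf f_t$, so the three groups of paths have the same cyclic order on both boundaries. We merge the paths in each group and wind the three groups through half a turn in the same sense.

No path meets the closure of the zone of another triple. In that closure the favourite has probability at least 3/4 and $z\le N/(4\rho)$, which is incompatible with the ordering of the coordinates along the path. By compactness we can fix $d_0\in(0,\omega^2/10]$ with the following properties.

- Paths with different triples are more than $3d_0$ apart.
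- The closed $d_0$-neighbourhood of a path with triple t lies in the open simplex and meets no zone except $Z_t$. On it, $N\ge h/2$ and (7) holds for all $m\in\mathcal M_t$.
- The ball of radius $d_0$ about $\mathbf f_t'$ lies in $Z_t$.

Parametrize each path γ by arc length $\sigma\in[0,\ell_\gamma]$. Choose r > 0 with $2r\ell_\gamma\le d_0^2/8$ for every γ, and put

$$\Phi(\mathbf P)=\min_{\gamma,\sigma}\sqrt{|\mathbf P-\gamma(\sigma)|^2+2r(\ell_\gamma-\sigma)}.\tag{8}$$

The lexicographically first minimizer defines the **target** γ(σ) of $\mathbf P$. Let $\mathbf v=\mathbf P-\gamma(\sigma)$, and let d be the distance from $\mathbf P$ to the union of the paths. The function Φ is 1-Lipschitz, and

$$d^2\le|\mathbf v|^2\le\Phi^2\le d^2+d_0^2/8.\tag{9}$$

If the target is not the end of its path, then $|\mathbf v|\ge r$, because the right derivative in σ must be nonnegative at the minimum.

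**(v) The payment rule.** Outside the end zones the rule depends on the depth.

- **(A)** If $\zeta<\omega^2$, every claim is shared equally by the other actions.
- **(B)** If $\omega^2\le\zeta<\omega-\omega^2$, the least probable action pays the claims of all the others. Its own claim is shared equally.
- **(C)** If $\zeta\ge\omega-\omega^2$, the claim of l is paid by the action $l'\ne l$ with the largest $v_{l'}$.

In $Z_t$ the rule is as follows.

- **(D)** If z > 0, the favourite's claim is paid by the bystanders, in index order and as far as they can. The larger rival pays any remainder. The favourite pays all other claims.
- **(E)** If z = 0, the favourite's claim is paid by the larger rival. A rival's claim is paid by the other rival if $|D|\le\beta$ and that rival holds at least twice the claim. Otherwise it is paid by the favourite.

Ties are broken by index. If a prescribed payment is impossible, the unchosen actions pay in proportion to their probabilities. For small θ this does not happen in any of the states considered below.

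### III.2 Convergence Properties of the Mechanism

We analyse the stages in reverse order.

**Theorem III**

Let t be good and let η > 0 be fixed. From any state with z = 0, N ≥ η and $U\le U_0-\eta$, the mechanism is absorbed at the favourite with probability at least 1−C/L.

**Proof :**

Say that **failure** occurs when U first reaches $U_0$. Until then rule (E) applies and $X<\delta/(8\rho R)$. By Lemma 1, it suffices to bound the probability of failure.

*Step 1: the drift of U.* Suppose that $N\ge K\theta$, where K ≥ 4ρ will be fixed shortly. Each rival then holds at least twice any claim. Let k be the rival that pays the favourite, so that D ≥ 0. We first compute the drifts to first order in the increments of $p_j$ and $p_k$, in units of θ.

If D > β, the drift of log X is at most ρ. That of D is

$$m_k(1-p_k)-m_ip_i\frac X{p_k}-m_j(1-p_j)\le-\delta+2\rho X\le-\delta/2 .$$

If D ≤ β, the drift of log X is $-m_ip_i\le-1/2$. That of D is

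$$\frac X{p_k}\left[\frac{g_k-g_j}{p_j}-m_ip_i\right]\le-\delta/2,$$

since the bracket is at most $-\delta+\rho(e^\beta-1)+2\rho X$. By the choice of A, the first-order drift of U is at most −1/2 in both cases.

The relative changes of $p_j$ and $p_k$ are at most 2ρθ when the favourite is chosen. They are at most $2\rho\theta/p_l$ when rival l is chosen, which has probability $p_l$. As a function of $(\log p_j,\log p_k)$, U has bounded first and second derivatives. Therefore, with C independent of K,

$$|\Delta U|\le\frac{C\theta}N,\qquad E(\Delta U)^2\le\frac{C\theta^2}N,\qquad E\Delta U\le-\frac\theta2+\frac{C\theta^2}N.\tag{10}$$

We can thus fix K so that

$$E\,e^{s\Delta U}\le1\qquad\text{whenever } N\ge K\theta \text{ and } 0<s\le N/(K\theta).\tag{11}$$

*Step 2: how N can decrease.* Under (E) a rival never loses more than half its probability. Moreover, N can decrease in only two ways. One rival may pay the other, in which case their ratio was at most 5/4. Or the larger rival may become the smaller by paying the favourite. Consequently,

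$$\text{after any step in which } N \text{ decreases,}\quad X\le5N.\tag{12}$$

Apply (11) with $s=\theta^{-1/2}/K$. Failure occurs by the first time that $N<\theta^{1/2}$ with probability at most $\exp(-\eta\theta^{-1/2}/K)$. At that time (12) gives $U\le-L/3$.

*Step 3: failure while N stays above a given level.* Let $1/(2L)\le\nu\le1$. We claim that from any state with $U\le-L/3$,

$$\Pr[\text{failure occurs, with } N\ge\nu\theta \text{ at all earlier times}]\le Ce^{-\kappa\nu L},\tag{13}$$

where C and κ do not depend on ν. Stop the process at failure or when $N<\nu\theta$. Call a state **small** if $X\le16K\theta$, and put $H=\max(2K-N/\theta,0)$. We show that $e^{sU+H}$ has nonpositive drift at states that are not small, where $s=\kappa_0\nu$ for a constant $\kappa_0\le1$.

If $N\ge4K\theta$, then H vanishes before and after the step, and (11) applies.

If $N<4K\theta$, the larger rival exceeds 12Kθ. It remains the larger after the step, and the favourite pays the claims of both rivals. So N cannot decrease and H cannot increase. For $N\ge K\theta$, (11) again suffices.

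There remains the case $\nu\theta\le N<K\theta$. Here U increases only if a rival is chosen. This has probability X, and the increase is at most Cθ/X. With probability $N\ge\nu\theta$ the smaller rival is chosen, and H falls by at least 1/2. Hence

$$E\,e^{s\Delta U+\Delta H}\le1+Cs\theta-(1-e^{-1/2})\nu\theta\le1$$

if $\kappa_0$ is small enough.

One step after a small state with $N\ge\nu\theta$, we have $X\le17K\theta$ and $N\ge\nu\theta/2$. Thus

$$U\le\log(17K\theta)+A\log(34K/\nu)\le-L/3 .\tag{14}$$

So every excursion outside the small states begins with $U\le-L/3$. By optional stopping, it ends in failure with probability at most $e^{2K-s(U_0+L/3)}$. By Lemma 1, a small state is followed by no further excursion with probability at least $e^{-32K}$. The expected number of excursions is therefore bounded, and (13) follows.

*Step 4: summing over the levels.* Let $\nu_l=2^{-l}$ for $0\le l\le l_0$, where $l_0$ is the least integer with $\nu_{l_0}\le1/L$. Let $\tau_l$ be the first time that $N<\nu_l\theta$. By Step 2 and (13), failure occurs by time $\tau_0$ with probability $O(e^{-\kappa L})$.

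At time $\tau_l$, (12) gives $X\le5N<5\nu_l\theta$. These inequalities persist while only the favourite is chosen, and they exclude failure. A later failure thus requires a rival to be chosen, which has probability at most $5\nu_l$ by Lemma 1.

For $l<l_0$, suppose that this choice is made while $N\ge\nu_{l+1}\theta$. Then (14) holds just after it, and we may apply (13) with $\nu=\nu_{l+1}$. Failure in $(\tau_l,\tau_{l+1}]$ therefore has probability at most $C\nu_le^{-\kappa\nu_lL}$. Failure after $\tau_{l_0}$ has probability at most 5/L. Since $\sum_l2^{-l}e^{-\kappa2^{-l}L}\le C/L$, the theorem is proved. •••

**Theorem IV**

From any state at which $\Phi\le d_0/2$ and the target lies on a path with a good triple t, the mechanism is absorbed at the favourite of t with probability at least 1−C/L.

**Proof :**

*Step 1: steering.* Consider rule (C) on a compact subset of the open simplex on which (7) holds. Let $l_1$ index the largest coordinate of $\mathbf v$ and $l_2$ the second largest. Then

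$$E[\mathbf v\cdot\Delta\mathbf P]=\theta\Big[g_{l_1}(v_{l_1}-v_{l_2})-\sum_{l\ne l_1}g_l(v_{l_1}-v_l)\Big].$$

By compactness, $g_{l_1}\le(1-\kappa)\sum_{l\ne l_1}g_l$. The bracket is therefore at most $-\kappa\sum_{l\ne l_1}g_l(v_{l_1}-v_l)$. The coordinates of $\mathbf v$ sum to zero, so $v_{l_1}-\min_lv_l\ge|\mathbf v|/\sqrt R$.

Keeping the old target in (8) gives $\Delta(\Phi^2)\le2\mathbf v\cdot\Delta\mathbf P+|\Delta\mathbf P|^2$. Also $\Delta\Phi\le\Delta(\Phi^2)/(2\Phi)$. Hence

$$E\Delta\Phi\le\frac{-\kappa\theta|\mathbf v|+\rho^2\theta^2}{\Phi}.\tag{15}$$

On $\{\zeta\le4\omega\}$, the constant κ depends only on R and ρ.

*Step 2: the drift under (D).* Put $\tilde z=z+\rho\theta\,\mathbf 1\{z>0\}$. When the favourite is chosen, $\tilde z$ falls by at least the claim, which is at least 2θN. When a bystander is chosen, it rises by at most ρθ. So

$$E\Delta\tilde z\le\theta(\rho z-\tfrac32N)\le-\theta N .$$

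By the choice of B, the process $U+B\tilde z$ has drift at most −θ under (D) whenever $N\ge h/4$.

*Step 3: entering the zone.* Put $\eta=d_0/(100\rho)$, and stop when $\Phi\ge d_0$ or $W\le U_0-\eta$. Before then the state is within $d_0$ of its target. The triple of the target cannot change, since paths with different triples are more than $3d_0$ apart.

Outside $Z_t$, rule (C) applies and the target is not the end of its path. So $|\mathbf v|\ge r$, and (15) gives $E\Delta\Phi\le-\kappa\theta$.

Inside $Z_t$ we have $\Delta\Phi\le2\rho\theta$ and $E\Delta W\le-\theta/4$. For R = 3 the latter follows from (10). For R ≥ 4 it follows from Step 2, because z is bounded away from zero near the path.

It follows that

$$\Psi=\Phi+12\rho\min(W-U_0,0)$$

has drift at most −κθ in both cases. Indeed, outside $Z_t$ its second term is zero and cannot increase, while inside $Z_t$ that term increases by at most $12\rho\Delta W$.

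By Lemma 2, w.h.p. the process stops, and $\Psi\le5d_0/8$ up to and including that time. Then $\Phi\le5d_0/8+12\rho(\eta+C\theta)<d_0$. So it stops because $W\le U_0-\eta$, at a state with $N\ge h/2$.

*Step 4: eliminating the bystanders.* Under (D) the rivals pay nothing until the step at which z vanishes. By Step 2 and Lemma 2, w.h.p. W stays at most $U_0-\eta/2$ until that step is completed, and this happens in finite time. Then z = 0, $N\ge h/4$ and $U\le U_0-\eta/2$. Theorem III completes the proof. •••

**Theorem V**

Started at $\mathbf u$, the mechanism w.h.p. reaches a state at which $\Phi\le d_0/2$ and the target lies on a path with a good triple.

**Proof :**

In this proof the constants in O(·) depend only on R and ρ. In particular they do not depend on ω, on the paths or on the environment.

*Step 1: the best action becomes the least probable.* Under (A), for $l\ne*$,

$$E\Delta(p_l-p_*)=\frac{\theta R}{R-1}(g_l-g_*),\qquad g_l-g_*=(m_l-m_*)q_l+m_*(q_l-q_*).$$

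For some κ > 0, this drift is at least κθ as long as $p_l-p_*\ge-\kappa$. Take $\eta=\kappa\omega^2/(4\rho)$ in Lemma 2. W.h.p., $p_l-p_*\ge\kappa\theta n/2-\eta$ up to the first time that $\zeta\ge\omega^2$. That time is consequently finite, and it is at least $\omega^2/(\rho\theta)$. At that time $p_l-p_*\ge\eta$ for all $l\ne*$.

While $*$ is the only least probable action, the differences $g_l-g_*$ are bounded below. Both (A) and (B) then give $\zeta=1/R-p_*$, and each $p_l-p_*$, a drift of at least a positive constant times θ. By Lemma 2, w.h.p. $*$ remains the only least probable action until ζ reaches $\omega-\omega^2$. Moreover, in this period ζ does not fall below $\omega^2$ after first reaching $2\omega^2$.

*Step 2: the direction of motion.* Put

$$w_l=m_l-\frac{m_*}{R-1}\quad(l\ne*),\qquad V=\sum_{l\ne*}w_l,\qquad w_*=-V,\qquad \mathbf o=\mathbf u+\frac{\omega}{V}\,\mathbf w .$$

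Then $1\le V\le R\rho$, and $o_l\ge1/R+\omega/(2R\rho)$ for $l\ne*$. Under (B),

$$E\Delta\mathbf P=\theta\,\frac{R-1}{R^2}\,\mathbf w+O(\omega\theta).$$

By Lemma 2, the passage from depth $2\omega^2$ to depth $\omega-\omega^2$ takes $O(\omega/\theta)$ steps w.h.p. By the maximal form of Azuma's inequality, the martingale part of $\mathbf P$ stays within $\omega^2$ of zero during these steps w.h.p. The displacement is therefore a multiple of $\mathbf w$ plus $O(\omega^2)$. The coordinate $*$ determines the multiple, and we obtain

$$\mathbf P=\mathbf o+O(\omega^2).\tag{16}$$

In the next two steps we also stop the process if it leaves the ball of radius $\omega/(4R\rho)$ about $\mathbf o$. In this ball, $\zeta<2\omega$ and $p_l>1/R$ for $l\ne*$. Each of the two steps moves $\mathbf P$ by $O(\omega^2)$. For small ω the ball is therefore not left, and (16) persists.

*Step 3: passing from (B) to (C).* Let $e=\omega-\zeta$, and suppose that $\omega^2/4\le e\le\omega^2$. The orthogonal projection of $\mathbf P$, within the simplex, onto $\{p_*=1/R-\omega\}$ lies in $F_*$. Hence $d\le e\sqrt{3/2}+\omega^2/100$. By (9),

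$$|\mathbf v|^2\le\Phi^2<2e^2 .$$

Every point of a path has a coordinate that is at most $1/R-\omega$. For the target this must be the coordinate $*$, since otherwise $|\mathbf v|>\omega$. Thus $v_*\ge e$, and every other coordinate of $\mathbf v$ is smaller than e.

So $*$ pays the claims of all the other actions under (C), just as it does under (B). By (7), ζ has drift at least κθ, with κ depending only on R and ρ. W.h.p. it reaches $\omega-\omega^2/4$ within $O(\omega^2/\theta)$ steps. The bound on d then gives $\Phi<\omega^2/2$.

*Step 4: reaching a path.* While $d_0/2<\Phi<\omega^2$, we have $\zeta>\omega-\omega^2$, so that (C) applies. By (9), $|\mathbf v|\ge\Phi/\sqrt2$. Then (15) gives $E\Delta\Phi\le-\kappa\theta$ for small θ, again with κ depending only on R and ρ. By Lemma 2, w.h.p. Φ stays below $\omega^2$ and reaches $d_0/2$ within $O(\omega^2/\theta)$ steps.

The target is now within $O(\omega^2)$ of $\mathbf o$. Its depth is $\omega+O(\omega^2)$, so it lies on a first leg. The starting point $\mathbf s$ of that leg satisfies $\mathbf s=\mathbf o+O(\omega^2)$. Hence $s_*<1/R$, and the favourite is $*$. For $j,k\ne*$ we have

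$$s_j-s_k=\frac\omega V(m_j-m_k)+O(\omega^2).$$

The R−1 numbers $m_l$ with $l\ne*$ lie in [1, ρ]. By (4), two of them differ by at most 1−2δ. The rivals, which minimize $|s_j-s_k|$, therefore satisfy $|m_j-m_k|\le1-2\delta+O(\omega)$. For small ω this is at most 1−δ, and the triple is good. •••

These results combine to give the main theorem.

**Theorem VI**

Let R ≥ 3 and 1 < ρ < R−1. The memoryless extension of Section III.1, started from equal probabilities, is ε-optimal. In every environment with a unique best action there are constants κ, C > 0 such that, for all small θ,

$$\frac{\kappa}{\log(1/\theta)}\le\mathrm{err}(\theta)\le\frac{C}{\log(1/\theta)}.$$

The lower bound holds for every extension.

**Proof :**

The upper bound follows from Theorems V and IV and the strong Markov property. The lower bound is Theorem II. •••

**Corollary VI.1**

Let R ≥ 3 and ρ ≥ 1, and allow the payments to depend on the history. An extension that is ε-optimal from equal initial probabilities exists if and only if ρ ≤ R−1.

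**Proof :**

By Theorems I and VI, only ρ = 1 and ρ = R−1 remain. In both cases two inferior actions satisfy $|m_j-m_k|<1$. For ρ = 1 all the $m_l$ are equal. For ρ = R−1 the R−1 inferior actions have their $m_l$ in the interval (1, R−1].

Share all claims equally for the first $\lceil\theta^{-1/2}\rceil$ steps. This moves $\mathbf P$ by o(1), and the observed penalty frequencies $\hat c_l$ converge in probability to the $c_l$. Define $\hat m_l$ from them by (2). Choose the triple t whose favourite i has the least $\hat c_i$ and whose rivals minimize $|\hat m_j-\hat m_k|$. Let δ be the largest power of 1/2 that does not exceed

$$\tfrac12\min\Big\{1-|\hat m_j-\hat m_k|,\ \min_{l\ne i}\hat c_l\Big\}.$$

If this is undefined, continue arbitrarily. With probability tending to one, the following all hold: $i=*$, $m\in\mathcal M_t$, $c_l\ge\delta$ for all $l\ne i$, and δ lies in a finite set determined by the environment.

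For this δ, construct $Z_t$ as before and use the single path $[\mathbf u,\mathbf f_t']$. Restrict $\mathcal M_t$ by the closed conditions $m_l\ge1+(\rho-1)\delta$ for $l\ne i$. Then (7) holds on the path. Only the case of a bystander needs a new check, and there

$$\sum_{l'\ne l}g_{l'}\ge\big(R-1+(\rho-1)\delta\big)q_l>\rho q_l\ge g_l .$$

Choose $d_0$ and r as before. Use (D) and (E) in $Z_t$, and (C) everywhere else. By (9), $\Phi\le d_0/2$ at the end of the sampling period when θ is small. The proofs of Theorems III and IV now apply unchanged. •••

### III.3 Remarks

(i) For ρ < 1, let the unchosen actions pay in proportion to their probabilities. Then $E\Delta p_*\ge\kappa\theta q_*$ and $E(\Delta p_*)^2\le\theta^2q_*$. Hence $p_*$ converges to 0 or 1, and $e^{-\lambda p_*/\theta}$ is a supermartingale for small λ. This is the known argument [8, 9], and it gives an exponentially small error. Theorem II shows that such accuracy is lost for every ρ > 1.

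(ii) Theorem V of [4] allows any positive initial probability of the best action. That feature cannot survive for ρ > 1. If the worst action k is unique, the function φ in the proof of our Theorem I is positive near 1. The same proof then shows that every extension is absorbed at k w.h.p. from any fixed initial state with $p_k$ close enough to unity. Some restriction on the initial state is therefore necessary.

(iii) The mechanism is not absolutely expedient. Under (A) its first step changes the expected penalty by a positive multiple of the variance of $c_1,\dots,c_R$. It identifies the best action by letting that action lose probability fastest.

(iv) The number R−1 enters the construction for two separate reasons. Near $\mathbf u$, the other R−1 actions must together be able to restrain any single action. Near the end, two of the R−1 inferior actions must have rates differing by less than one, so that the favourite's claims suffice to keep them level.

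## IV. CONCLUSIONS

We have determined how far the stubbornness of the linear update (1) can be taken. In the parameters of [4], with R ≥ 3 actions, equal initial probabilities and a fixed ratio b/(1−a), the hypothesis b > δ(1−a) can be relaxed to b ≥ −(R−2)(1−a), and no further. In the interior of the new range, an automaton that stores only its action probabilities is ε-optimal. Its error is of order 1/log(1/(1−a)), which is the best possible order.

The payment rule we constructed is discontinuous and makes use of the labels of the actions. We do not know how much of the range is accessible to continuous rules that treat the actions symmetrically. The exact order of the best error at the two endpoints also remains open.
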